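\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{Ex}[theorem]{Example}
\newtheorem{Assumption}[theorem]{Assumption}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\rA}{\mathrm{A}}
\newcommand{\rB}{\mathrm{B}}
\newcommand{\rF}{\mathrm{F}}
\newcommand{\rG}{\mathrm{G}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\rU}{\mathrm{U}}
\newcommand{\NF}{\mathrm{N}_{\mathrm{F}}}
\newcommand{\PC}{\mathrm{PC}}
\newcommand{\dd}{\,\mathrm{d}}

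\begin{document}
\title[A short proof of approximate controllability]{A short proof of approximate controllability for impulsive evolution inclusions with bounded nonlinear terms in reflexive Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Approximate controllability, evolution inclusion, impulses, infinite delay, Kakutani--Fan--Glicksberg theorem}
\subjclass[2020]{93B05, 34K09, 34K45, 34G25}

\begin{abstract}
We give a short proof of the approximate controllability theorem of Arora, Mohan and Dabas for non-autonomous impulsive evolution inclusions with infinite delay in separable reflexive Banach spaces. The linear part is approximately controllable and has a compact evolution family. The multi-valued term is convex valued, upper hemicontinuous and integrably bounded, and the impulses are continuous and bounded. We choose finitely many controls in advance and apply the Kakutani--Fan--Glicksberg theorem once, with the target ball built into the map. No feedback law, geometry of the norm or limit in a regularization parameter is needed. Like the original argument, the proof requires measurable selections along trajectories. We show that these exist for the phase spaces with integral norms used by those authors, and that the theorem is false if only their abstract phase space axioms are assumed.
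\end{abstract}
\maketitle

\section{Introduction}\label{intro}
A process whose state jumps at prescribed times, and whose rate of change depends on its past, is modelled by an impulsive functional differential equation. A discontinuous or uncertain forcing term turns the equation into an inclusion. For parabolic models of this kind, the natural control problem is approximate controllability: can the final state be brought arbitrarily close to any target?

A widely used method inserts the optimal control of a regularized linear problem into the nonlinear system, finds a fixed point for each value of the parameter $\lambda$, and lets $\lambda\downarrow0$. See \cite{M} for equations and \cite{KR} for inclusions in Hilbert spaces. Arora, Mohan and Dabas \cite{AMD} followed this route for non-autonomous impulsive inclusions in reflexive Banach spaces. There the control contains the duality mapping, which is nonlinear. The proofs of Theorems 4.8 and 4.9 in \cite{AMD} treat the resulting resolvent as additive and the fixed point map as convex valued, and neither step is justified outside Hilbert spaces. For related inclusions, the loss of convexity was overcome by Kumbhakar, Deeksha and Pandey \cite{KDP} in super-reflexive spaces, and by Jindal, Arora and Mohan \cite{JAM} in spaces with uniformly convex dual. Both works seek the fixed point among selections instead of trajectories, while retaining the feedback formula and the limit in the parameter.

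Two other approaches are relevant. One steers the system only on a short final interval \cite{BG,GL}. It needs controllability of the linear system on such intervals, which the hypotheses of \cite{AMD} do not provide (Remark \ref{brouwer}). The other, due to Seidman \cite{S} and Naito and Seidman \cite{NS}, regards the nonlinear term as one of a family of affine perturbations and uses compactness and a fixed point to show that the reachable set, or its closure, is unchanged. We adopt this viewpoint. We also borrow the use of selections as unknowns, as in \cite{KDP,JAM}. Kakutani's theorem itself has long been used for approximate controllability, for instance in \cite{FPZ}.

Throughout, $\XX$ is a real separable reflexive Banach space, $\UU$ is a real separable Hilbert space, $J=[0,T]$ and $0<\tau_1<\dots<\tau_m<T$. The system studied in \cite{AMD} is
\begin{equation}\label{sys}
\left\{
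\begin{aligned}
x'(t)&\in\rA(t)x(t)+\rB u(t)+\rF(t,x_t),\quad t\in J\setminus\{\tau_1,\dots,\tau_m\},\\
x(\tau_k^+)-x(\tau_k)&=I_k(x(\tau_k)),\quad k=1,\dots,m,\\
x_0&=\phi\in\cB,
\end{aligned}
\right.
\end{equation}
where $u\in\rL^2(J;\UU)$ and the history $x_t(\theta)=x(t+\theta)$, $\theta\le0$, lies in a phase space $\cB$.

Our contribution is the following way of selecting the control. Write the final state as $x(T)=y+L_Tu$, where $L_T$ is the linear control-to-state operator. Whatever the control, $y$ stays in one compact set. If $L_T$ has dense range, finitely many controls therefore suffice to move every possible $y$ into a given ball $\cD$. Let $\cP$ be their convex hull. We replace the feedback law by the set
\[
\{v\in\cP:\ y+L_Tv\in\cD\},
\]
which is nonempty and convex and has a closed graph in $y$. A fixed point is then a trajectory that already ends in $\cD$. This removes the regulator problem, the continuity properties of the duality mapping and its resolvent, and the limit $\lambda\downarrow0$. The existence theorem of \cite{AMD} is the special case $\cP=\{u\}$, $\cD=\XX$. In addition, one estimate on a finite time grid (Lemma \ref{conv}) replaces all the equicontinuity and Arzel\`a--Ascoli arguments.

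One point in the statement needs care. The argument of \cite{AMD}, like ours, requires $t\mapsto\rF(t,x_t)$ to have a measurable selection. We call this property (S). It is asserted in \cite[Lemma 3.4]{AMD}, and \cite[Remark 3.3]{AMD} explains that an integral norm is put on $\cB$ in order to secure it. We prove (S) for such norms, so in that setting no hypothesis is added. For an abstract phase space we prove the theorem whenever (S) holds. This condition cannot be omitted: under the axioms of \cite{AMD} alone, the reachable set may be empty (Example \ref{counter}).

Section \ref{pre} collects the background. Section \ref{exist} proves existence under a terminal constraint, and Section \ref{control} deduces the main result, Theorem \ref{main}. Section \ref{app} applies it to a heat equation. No result of \cite{AMD} is used in the proofs.

\section{Preliminaries}\label{pre}
We write $\|\cdot\|$ for the norm of $\XX$ and for operator norms, $\langle\cdot,\cdot\rangle$ for the pairing of $\XX$ with $\XX^*$, and $\rightharpoonup$ for weak convergence. The space $\PC(J;\XX)$ consists of the functions that are continuous off $\{\tau_1,\dots,\tau_m\}$ and are left continuous with a right limit at each $\tau_k$.

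\subsection{Multi-valued map}
A map $\Phi:\cB\multimap\XX$ with nonempty bounded values is \emph{upper hemicontinuous} (u.h.c.) if
\[
\psi\mapsto\sup_{z\in\Phi(\psi)}\langle z,x^*\rangle
\]
is upper semicontinuous for every $x^*\in\XX^*$. The definition in \cite{AMD} implies this one, as is seen by applying it to open half-spaces. We use one fixed point theorem.

\begin{theorem}[Kakutani--Fan--Glicksberg \cite{Fan,Gl}]\label{KFG}
Let $Z$ be a nonempty compact convex subset of a Hausdorff locally convex space. If $\Gamma:Z\multimap Z$ has nonempty convex values and a closed graph, then $z\in\Gamma(z)$ for some $z\in Z$.
\end{theorem}

\subsection{Evolution family}
The operators $\rA(t)$ satisfy the usual parabolic conditions, with resolvents taken in the complexification of $\XX$.

\begin{Assumption}\leavevmode
\begin{enumerate}
\item[(R1)] The operators $\rA(t)$, $t\in J$, are closed and have a common dense domain.
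\item[(R2)] For some $K>0$, the resolvent exists and satisfies $\|(\lambda-\rA(t))^{-1}\|\le K/(1+|\lambda|)$ whenever $\operatorname{Re}\lambda\ge0$ and $t\in J$.
\item[(R3)] For some $N>0$ and $\alpha\in(0,1]$, we have $\|(\rA(t)-\rA(s))\rA(\tau)^{-1}\|\le N|t-s|^\alpha$ for all $t,s,\tau\in J$.
\item[(R4)] Each $\rA(t)$ has compact resolvent.
\end{enumerate}
\end{Assumption}

By \cite[Chapter 5, Theorem 6.1]{P}, conditions (R1)--(R3) yield a strongly continuous family $\rU(t,s)$, $0\le s\le t\le T$, and a constant $C$ such that
\[
\rU(s,s)=\mathrm{I},\qquad \rU(t,r)\rU(r,s)=\rU(t,s),\qquad\|\rU(t,s)\|\le C.
\]
By the same theorem, $\rA(t)\rU(t,s)$ is a bounded operator on $\XX$ for $s<t$. Hence (R4) shows that
\begin{equation}\label{compactU}
\rU(t,s)=\rA(t)^{-1}\bigl[\rA(t)\rU(t,s)\bigr]\quad\text{is compact for } s<t.
\end{equation}

\subsection{Phase space}
The phase space $\cB$ is a seminormed linear space of functions from $(-\infty,0]$ to $\XX$. The following axiom is always assumed.
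\begin{enumerate}
\item[(A1)] If $x:(-\infty,T]\to\XX$ has $x_0\in\cB$ and $x|_J\in\PC(J;\XX)$, then for $t\in J$ we have $x_t\in\cB$ and
\[
\|x_t\|_{\cB}\le\Lambda(t)\sup_{0\le s\le t}\|x(s)\|+\Upsilon(t)\|x_0\|_{\cB},
\]
where $\Lambda,\Upsilon:J\to[0,\infty)$ do not depend on $x$.
\end{enumerate}
In \cite{AMD} it is also assumed that $\cB$ is complete, $\Lambda$ is positive and continuous, and $\Upsilon$ is locally bounded. We do not need these conditions. Fix $\phi\in\cB$ and put
\[
\PC_\phi=\{x:(-\infty,T]\to\XX\ :\ x_0=\phi,\ x|_J\in\PC(J;\XX)\}.
\]
We say that \emph{histories are measurable} if, for each $x\in\PC_\phi$, the map $t\mapsto x_t$ is an a.e.\ limit of measurable simple functions $J\to\cB$.

\begin{lem}\label{hist}
Suppose that the elements of $\cB$ are measurable and that
\begin{equation}\label{intnorm}
\|\psi\|_{\cB}=\int_{-\infty}^0w(\theta)\|\psi(\theta)\|\dd\theta
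\end{equation}
with $w$ positive and continuous. Then histories are measurable.
\end{lem}
\begin{proof}
Modulo elements of seminorm zero, $\cB$ is a subspace of the separable space $\rL^1(w\dd\theta;\XX)$. It therefore contains a dense sequence $(\psi^i)$. Each function $t\mapsto\|x_t-\psi^i\|_{\cB}$ is measurable by Tonelli's theorem. Let $\psi_n(t)$ be the first of $\psi^1,\dots,\psi^n$ at least distance from $x_t$. Then $\psi_n$ is simple and measurable, and $\psi_n(t)\to x_t$ for every $t$.
\end{proof}

Both phase spaces $\cB_g$ of \cite[Examples 2.7 and 2.8]{AMD} have norms of the form \eqref{intnorm}, with $w(\theta)=\int_{-\infty}^\theta g(s)\dd s$ and $w=g$, respectively.

\section{Existence of mild solution}\label{exist}
For $h\in\rL^1(J;\XX)$, $u\in\rL^2(J;\UU)$ and $x\in\PC_\phi$, set
\begin{gather*}
(\rG h)(t)=\int_0^t\rU(t,s)h(s)\dd s,\qquad L_Tu=\int_0^T\rU(T,s)\rB u(s)\dd s,\\
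\NF(x)=\{f\in\rL^1(J;\XX):f(t)\in\rF(t,x_t)\text{ for a.e. }t\in J\}.
\end{gather*}
The function $\rG h$ is continuous by dominated convergence.

\begin{Def}
A \emph{mild solution} of \eqref{sys} with control $u$ is a function $x\in\PC_\phi$ such that, for some $f\in\NF(x)$,
\begin{equation}\label{mild}
x(t)=\rU(t,0)\phi(0)+\rG(\rB u+f)(t)+\sum_{\tau_k<t}\rU(t,\tau_k)I_k(x(\tau_k)),\qquad t\in J.
\end{equation}
\end{Def}

The hypotheses of \cite{AMD} on the remaining data are as follows.

\begin{Assumption}\leavevmode
\begin{enumerate}
\item[(H1)] $\rB:\UU\to\XX$ is linear and bounded.
\item[(H2)] The values of $\rF:J\times\cB\multimap\XX$ are nonempty, convex and weakly compact.
\item[(H3)] $\rF(t,\cdot)$ is u.h.c.\ for a.e.\ $t$, and each $\rF(\cdot,\psi)$ admits a measurable selection.
\item[(H4)] There is a nonnegative $\gamma\in\rL^1(J)$ such that, for a.e.\ $t$, we have $\|z\|\le\gamma(t)$ for all $\psi\in\cB$ and $z\in\rF(t,\psi)$.
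\item[(H5)] Each $I_k:\XX\to\XX$ is continuous and has bounded range.
\end{enumerate}
\end{Assumption}

(In \cite{AMD}, (H4) also mentions a number $r$. It does not enter the bound, and a single $\gamma$ is used throughout that paper.) The selection property discussed in the introduction is
\begin{enumerate}
\item[(S)] $\NF(x)\ne\varnothing$ for every $x\in\PC_\phi$.
\end{enumerate}

In the next two lemmas we assume (R1)--(R4) and (H1)--(H5). Each $\NF(x)$ is then a convex subset of
\[
\cW=\{f\in\rL^1(J;\XX):\|f(t)\|\le\gamma(t)\text{ a.e.}\}.
\]
We give $\cW$ the weak topology of $\rL^1(J;\XX)$. \emph{It is convex, compact and metrizable.} Indeed, it is the image of the closed bounded convex set $\{g:\|g(t)\|\le\sqrt{\gamma(t)}\text{ a.e.}\}$ in the reflexive space $\rL^2(J;\XX)$ under the bounded linear map $g\mapsto\sqrt\gamma\,g$. Metrizability holds for every weakly compact subset of a separable Banach space.

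Part (i) of the first lemma is the classical convergence theorem for inclusions (cf.\ \cite[Section 1.4]{AC}). We include its proof.

\begin{lem}\label{sel}\leavevmode
\begin{enumerate}
\item[(i)] Let $\psi_n(t)\to\psi(t)$ in $\cB$ and $f_n(t)\in\rF(t,\psi_n(t))$ for a.e.\ $t$. If $f_n\rightharpoonup f$ in $\rL^1(J;\XX)$, then $f(t)\in\rF(t,\psi(t))$ for a.e.\ $t$.
\item[(ii)] If histories are measurable, then {\rm(S)} holds.
\end{enumerate}
\end{lem}
\begin{proof}
(i) By Mazur's lemma, there are $g_n\in\operatorname{conv}\{f_j:j\ge n\}$ converging to $f$ in $\rL^1(J;\XX)$ and, after passing to a subsequence, almost everywhere. Thus, for $t$ outside one null set and for all $x^*\in\XX^*$,
\[
\langle f(t),x^*\rangle\le\limsup_{n\to\infty}\langle f_n(t),x^*\rangle\le\sup_{z\in\rF(t,\psi(t))}\langle z,x^*\rangle,
\]
where the second inequality follows from (H3). Since $\rF(t,\psi(t))$ is closed and convex, it contains $f(t)$ by the Hahn--Banach theorem.

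(ii) Take measurable simple functions with $\psi_n(t)\to x_t$ a.e. On each of the finitely many level sets of $\psi_n$, use a selection supplied by (H3). This gives $f_n\in\cW$ with $f_n(t)\in\rF(t,\psi_n(t))$ a.e. A subsequence converges in $\cW$, and its limit belongs to $\NF(x)$ by (i).
\end{proof}

For any $u\in\rL^2(J;\UU)$ and $f\in\cW$, formula \eqref{mild} defines a unique function $x^{u,f}\in\PC_\phi$. Indeed, its right-hand side at $t=\tau_k$ involves only $x(\tau_1),\dots,x(\tau_{k-1})$, so these values are determined one after another. The function $x^{u,f}$ is a mild solution as soon as $f\in\NF(x^{u,f})$.

The next statement is \cite[Corollary 3.7]{AMD}. We prove it directly.

\begin{lem}\label{conv}
If $h_n\rightharpoonup h$ in $\rL^1(J;\XX)$ and $\|h_n(t)\|\le\sigma(t)$ a.e.\ for some $\sigma\in\rL^1(J)$, then $\rG h_n\to\rG h$ uniformly on $J$.
\end{lem}
\begin{proof}
Subtracting $h$ and enlarging $\sigma$, we may assume that $h=0$. Then $(\rG h_n)(a)\rightharpoonup0$ in $\XX$ for each $a\in J$, because $h\mapsto(\rG h)(a)$ is bounded and linear.

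Fix $\delta\in(0,T)$, and let $\omega(\delta)$ be the supremum of the integrals of $\sigma$ over subintervals of $J$ of length at most $2\delta$. For $t<\delta$ we have $\|(\rG h_n)(t)\|\le C\omega(\delta)$. For $t\ge\delta$, choose $a\in\{0,\delta,2\delta,\dots\}$ with $a+\delta\le t<a+2\delta$ and write
\[
(\rG h_n)(t)=\rU(t,a+\delta)\,\rU(a+\delta,a)(\rG h_n)(a)+\int_a^t\rU(t,s)h_n(s)\dd s.
\]
It follows that
\[
\sup_{t\in J}\|(\rG h_n)(t)\|\le C\max_a\|\rU(a+\delta,a)(\rG h_n)(a)\|+C\omega(\delta),
\]
where $a$ runs over the finitely many grid points in $[0,T-\delta]$. Compact operators map weakly null sequences to norm null sequences, so by \eqref{compactU} the maximum tends to $0$ as $n\to\infty$. Finally, $\omega(\delta)\to0$ as $\delta\downarrow0$.
\end{proof}

We now separate the direct contribution of the control from the final state. Put
\begin{equation}\label{defy}
\begin{aligned}
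y(u,f)&=x^{u,f}(T)-L_Tu\\
&=\rU(T,0)\phi(0)+(\rG f)(T)+\sum_{k=1}^m\rU(T,\tau_k)I_k(x^{u,f}(\tau_k)),
\end{aligned}
\end{equation}
and let $\cK=\{y(u,f):u\in\rL^2(J;\UU),\ f\in\cW\}$.

\begin{theorem}\label{fixed}
Assume {\rm(R1)--(R4)}, {\rm(H1)--(H5)} and {\rm(S)}. Let $\cP$ be the convex hull of controls $u^1,\dots,u^\ell\in\rL^2(J;\UU)$, and let $\cD\subset\XX$ be closed and convex. Suppose that
\begin{equation}\label{cover}
\text{for every }y\in\cK\text{ there is }v\in\cP\text{ with }y+L_Tv\in\cD.
\end{equation}
Then \eqref{sys} has a mild solution $x$ with control in $\cP$ and $x(T)\in\cD$. In particular, taking $\cP=\{u\}$ and $\cD=\XX$, every control $u$ admits a mild solution.
\end{theorem}
\begin{proof}
Give $\cP$ the norm topology. Then $\cP\times\cW$ is convex, compact and metrizable. Define $\Gamma:\cP\times\cW\multimap\cP\times\cW$ by
\[
\Gamma(u,f)=\{v\in\cP:y(u,f)+L_Tv\in\cD\}\times\NF(x^{u,f}).
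\]
Its values are convex, and they are nonempty by \eqref{cover} and (S).

To see that the graph is closed, let $(u_n,f_n)\to(u,f)$ and $(v_n,g_n)\to(v,g)$ in $\cP\times\cW$, with $(v_n,g_n)\in\Gamma(u_n,f_n)$. Write $x^n=x^{u_n,f_n}$ and $x=x^{u,f}$. Lemma \ref{conv}, with $\sigma=\gamma+\sum_i\|\rB u^i(\cdot)\|$, gives $\rG(\rB u_n+f_n)\to\rG(\rB u+f)$ uniformly. By \eqref{mild}, the continuity of the impulses and induction on $k$, we get $x^n(\tau_k)\to x(\tau_k)$ for every $k$. Using \eqref{mild} again, $x^n\to x$ uniformly on $J$.

Consequently $y(u_n,f_n)\to y(u,f)$, and so $y(u,f)+L_Tv\in\cD$. Moreover, (A1) applied to $x^n-x$, whose initial history is zero, gives $x^n_t\to x_t$ in $\cB$ for each $t$. Hence $g\in\NF(x)$ by Lemma \ref{sel}(i). This proves that $(v,g)\in\Gamma(u,f)$.

Theorem \ref{KFG} now provides $(u,f)\in\Gamma(u,f)$. The second component says that $x^{u,f}$ is a mild solution. The first says that $x^{u,f}(T)=y(u,f)+L_Tu\in\cD$.
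\end{proof}

\section{Approximate controllability result for the semilinear system}\label{control}
\begin{Def}
The system \eqref{sys} is \emph{approximately controllable} on $J$ if the final states $x(T)$ of its mild solutions, over all controls $u\in\rL^2(J;\UU)$, form a dense subset of $\XX$.
\end{Def}

\subsection{Linear control problem}
The linear system $x'=\rA(t)x+\rB u$ is approximately controllable on $J$ exactly when $L_T$ has dense range. In \cite{AMD}, following \cite{M}, the linear hypothesis is expressed through the Gramian $\Psi_0^T=L_TL_T^*:\XX^*\to\XX$ and the duality mapping $\mathcal{J}:\XX\to\XX^*$. The latter is defined by $\langle z,\mathcal{J}[z]\rangle=\|z\|^2=\|\mathcal{J}[z]\|_{\XX^*}^2$, with $\XX^*$ taken strictly convex so that it is single-valued.

\begin{Assumption}\leavevmode
\begin{enumerate}
\item[(H0)] For each $h\in\XX$, the equations $\lambda z_\lambda+\Psi_0^T\mathcal{J}[z_\lambda]=\lambda h$, $\lambda>0$, have solutions with $\|z_\lambda\|\to0$ as $\lambda\downarrow0$.
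\end{enumerate}
\end{Assumption}

This assumption enters only through the next observation, which uses no property of $\mathcal{J}$.

\begin{lem}\label{dense}
If {\rm(H0)} holds, then $L_T$ has dense range.
\end{lem}
\begin{proof}
We have $L_T\bigl(\lambda^{-1}L_T^*\mathcal{J}[z_\lambda]\bigr)=h-z_\lambda\to h$.
\end{proof}

\subsection{Approximate controllability of the inclusion}
We can now prove \cite[Theorem 4.9]{AMD}, together with a converse.

\begin{theorem}\label{main}
Assume {\rm(R1)--(R4)} and {\rm(H1)--(H5)}. Suppose that $\cB$ has an integral norm as in Lemma \ref{hist} or, more generally, that {\rm(S)} holds. Then \eqref{sys} is approximately controllable on $J$ if and only if $L_T$ has dense range. In particular, it is approximately controllable under {\rm(H0)}.
\end{theorem}
\begin{proof}
By Lemmas \ref{hist} and \ref{sel}(ii), (S) holds in either case.

The set $\cK$ is relatively compact by \eqref{defy}. Indeed, $\{(\rG f)(T):f\in\cW\}$ is a continuous image of the compact space $\cW$, by Lemma \ref{conv}. Each set $\rU(T,\tau_k)I_k(\XX)$ is relatively compact by (H5) and \eqref{compactU}, since $\tau_k<T$.

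Suppose that $L_T$ has dense range, and fix $x_T\in\XX$ and $\varepsilon>0$. The open balls
\[
O_u=\{y\in\XX:\|y+L_Tu-x_T\|<\varepsilon\},\qquad u\in\rL^2(J;\UU),
\]
cover $\XX$, so finitely many of them, $O_{u^1},\dots,O_{u^\ell}$, cover $\cK$. Thus \eqref{cover} holds for
\[
\cP=\operatorname{conv}\{u^1,\dots,u^\ell\},\qquad\cD=\{z\in\XX:\|z-x_T\|\le\varepsilon\}.
\]
Theorem \ref{fixed} gives a mild solution with $\|x(T)-x_T\|\le\varepsilon$. By Lemma \ref{dense}, this applies under (H0).

If the range of $L_T$ is not dense, some nonzero $x^*\in\XX^*$ vanishes on it. All final states lie in $\cK+\operatorname{Range}L_T$. Since $x^*$ is bounded on this set, the set is not dense.
\end{proof}

This completes the proof of the main result. The rest of the section explains its hypotheses and its method. First we show that (S) does not follow from the abstract axioms. The underlying difficulty with uniform norms in impulsive delay problems was pointed out by Guedda \cite{GU}; see also \cite[Remark 3.3]{AMD}.

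\begin{Ex}\label{counter}
Take $\XX=\UU=\RR$, $\rA(t)=-1$, $\rB=1$, $T=2$, $\phi=0$, and one impulse $I_1\equiv1$ at $\tau_1=1$. Then (R1)--(R4), (H0), (H1) and (H5) hold. Let $\cB$ consist of the bounded functions on $(-\infty,0]$ that have one-sided limits everywhere, with the supremum norm. This space is complete and satisfies (A1) with $\Lambda=\Upsilon=1$.

Choose a set $E\subset(1,2)$ that is not Lebesgue measurable, and define
\[
\rF(t,\psi)=
\begin{cases}
\bigl\{\min\bigl(1,\,|\psi((1-t)^+)-\psi(1-t)|\bigr)\bigr\},&t\in E,\\
\{0\},&t\notin E.
\end{cases}
\]
For fixed $t$, this is a continuous function of one bounded linear functional of $\psi$. It is therefore u.h.c., also in the sense of \cite{AMD}. For fixed $\psi$, it vanishes outside a countable set of times, because $\psi$ has only countably many discontinuities. So (H2)--(H4) hold with $\gamma=1$.

Any mild solution would jump by $1$ at time $1$, giving $\rF(t,x_t)=\{\mathbf{1}_E(t)\}$. This map has no measurable selection. Hence no control admits a mild solution.
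\end{Ex}

\begin{rem}\label{brouwer}
Steering on a short final interval cannot replace the fixed point argument. Let $\XX=\RR^n\times\RR^n$ with the Euclidean norm, $\UU=\RR^n$, $T=2$, and
\[
\rB u=(u,0),\qquad \rA(t)(p,q)=(-p,\,-q+b(t)p),\qquad b(t)=\max\{1-t,0\}.
\]
Conditions (R1)--(R4) hold, and $\rU(t,s)(p,q)=e^{s-t}\bigl(p,\,q+p\int_s^tb\bigr)$. Since $s\mapsto\int_s^2b$ is not constant, $L_T$ is onto. Hence $\Psi_0^T$ is positive definite and (H0) holds. Yet controls supported in $[1,2]$ have no effect on the second component.

In fact, this case of Theorem \ref{main} implies Brouwer's theorem. Given a bounded continuous $g:\RR^n\to\RR^n$, take $\rF=\{0\}$ and one impulse $I_1(p,q)=(0,-g(q))$ at $\tau_1=1$. If $x(1)=(p,q)$, the second component of $x(2)$ is $e^{-1}(q-g(q))$. Steering towards $0$ produces a sequence with $q_j-g(q_j)\to0$. This sequence is bounded, and any cluster point is a fixed point of $g$.
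\end{rem}

\section{Application}\label{app}
We illustrate Theorem \ref{main} with a variant of the heat equation in \cite[Section 5]{AMD}. It has a scalar control and a relay term with distributed delay.

\begin{Ex}
Let $a:J\to(0,\infty)$ be H\"older continuous. Put $\operatorname{Sgn}r=\{r/|r|\}$ for $r\ne0$ and $\operatorname{Sgn}0=[-1,1]$. For $\xi\in(0,\pi)$, consider
\begin{equation}\label{heat}
\left\{
\begin{aligned}
&\partial_tz(t,\xi)\in a(t)\partial_\xi^2z(t,\xi)+\xi u(t)+\operatorname{Sgn}\Bigl(\int_{-\infty}^0\!\int_0^\pi e^\theta z(t+\theta,\eta)\dd\eta\dd\theta\Bigr),\\
&z(\tau_k^+,\xi)-z(\tau_k,\xi)=\sin z(\tau_k,\xi),\quad k=1,\dots,m,\\
&z(t,0)=z(t,\pi)=0,\qquad z(\theta,\cdot)=\phi(\theta)\ \text{ for }\theta\le0.
\end{aligned}
\right.
\end{equation}
\end{Ex}

\noindent\textbf{Step 1:} \emph{Evolution family and phase space.}
Let $\XX=\rL^p(0,\pi)$ with $1<p<\infty$, and let $\rA(t)=a(t)\partial_\xi^2$ on $\mathrm{W}^{2,p}\cap\mathrm{W}^{1,p}_0$. The Dirichlet Laplacian has compact resolvent and generates an exponentially stable analytic semigroup. Since $a$ is H\"older continuous and bounded away from zero, (R1)--(R4) hold. Let $\cB$ consist of the measurable $\psi$ for which \eqref{intnorm} is finite with $w(\theta)=e^\theta$, and take $\phi\in\cB$. Axiom (A1) follows from
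\[
\|x_t\|_{\cB}=e^{-t}\|x_0\|_{\cB}+\int_0^te^{s-t}\|x(s)\|\dd s.
\]

\noindent\textbf{Step 2:} \emph{Approximate controllability.}
Take $\UU=\RR$ and $\rB u=ub$, where $b(\xi)=\xi$. The double integral in \eqref{heat} is a bounded linear functional on $\cB$, and $\operatorname{Sgn}$ is bounded and upper semicontinuous with compact convex values. The map $x\mapsto\sin x(\cdot)$ is Lipschitz on $\XX$ and has bounded range. Thus (H1)--(H5) hold.

Suppose that $x^*\in\XX^*$ annihilates the range of $L_T$. Let $b_n$ and $c_n$ be the coefficients of $b$ and $x^*$ with respect to $\sqrt{2/\pi}\,\sin n\xi$. For $0\le s<T$,
\[
0=\langle\rU(T,s)b,x^*\rangle=\sum_{n\ge1}b_nc_n\,\rho(s)^{n^2},\qquad\rho(s)=\exp\Bigl(-\int_s^Ta(r)\dd r\Bigr).
\]
This power series has bounded coefficients and vanishes on a subinterval of $(0,1)$, so $b_nc_n=0$ for all $n$. As $b_n=(-1)^{n+1}\sqrt{2\pi}/n\ne0$, all $c_n$ vanish and $x^*=0$. Hence $L_T$ has dense range, and \eqref{heat} is approximately controllable in $\rL^p(0,\pi)$ by Theorem \ref{main}.

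\section{Conclusions}
Under (R1)--(R4), (H1)--(H5) and the selection property (S), the inclusion \eqref{sys} has a mild solution for every control, and it is approximately controllable exactly when its linear part is. Property (S) is automatic for phase spaces with integral norms, and it cannot be dropped for abstract ones. Existence and controllability both come from one fixed point of a map on pairs consisting of a control and a selection. The linear controllability hypothesis is used only to choose a finite cover of a compact set.

\end{document}
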